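# Two-sided estimates for the size of multivariate NFFT windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonequispaced fast Fourier transform (NFFT), the work per node is governed by the number $n$ of grid points on which the shifted window function does not vanish. We show that, among all nonnegative windows of $d$ variables with uniform error at most $\varepsilon\le 1/4$, the least $n$ satisfies
$$n^{1/d}\asymp 1+\frac{\log(1/\varepsilon)}{d},$$
with constants depending only on the oversampling factor $\sigma>1$. The lower bound holds for supports of any shape. The upper bound is attained by continuous, even, monotone windows. Nonnegative tensor product windows miss it by a factor of order at least $\min\{d,\log(1/\varepsilon)\}$ in each coordinate direction.

We also find the exact leading constant for complex-valued windows in two asymptotic regimes. The first concerns a stop-band criterion for $\sigma\le 3/2$ and $1\ll d\ll\log(1/\varepsilon)$. The second concerns the uniform error for solid supports, $\sigma\to\infty$ and $\log(1/\varepsilon)\gg d\log\sigma$.

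*Key words*: nonequispaced fast Fourier transform, multivariate window function, error constant, stencil size, lower bound, uncertainty principle.

AMS *Subject Classifications*: 65T50, 41A63, 42B10.

## 1 Introduction

The NFFT [4, 6, 16] evaluates a trigonometric polynomial at arbitrary nodes in three steps. It divides the coefficients by the Fourier transform of a window function, applies an FFT on a grid oversampled by a factor $\sigma>1$, and forms a weighted sum of grid values for each node. The last step is one of the main costs [3]. One therefore wants the smallest window that gives a prescribed accuracy $\varepsilon$. Throughout, $L:=\log(1/\varepsilon)$.

Potts and Tasche [13, 14] measure a window $\varphi$ by its $C(\mathbb T)$-error constant $e_\sigma(\varphi)$. They consider continuous, even, nonnegative, monotone windows of one variable that cover $2m$ grid points. Their best bounds decay like $e^{-2\pi m\sqrt{1-1/\sigma}}$ up to powers of $m$, as do those for the Kaiser–Bessel window (see [2]). They also note the difficulty of finding a window with least error constant.

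In $d$ variables one usually multiplies such windows, which gives $(2m)^d$ terms per node. Radial windows [11] and numerically optimized windows [7, 9] have also been proposed. To our knowledge, neither a general lower bound for multivariate windows in terms of $e_\sigma$ nor the correct dependence on $d$ has been known.

We measure space in units of the oversampled grid, and put $a:=\frac1{2\sigma}$, $b:=1-a$ and $Q:=[-a,a]^d$. A *window* is a bounded, Borel measurable, compactly supported function $\varphi:\mathbb R^d\to\mathbb C$ whose Fourier transform
$$\hat\varphi(v):=\int\varphi(t)\,e^{-2\pi i v\cdot t}\,dt$$
has no zero in $Q$. The multivariate counterpart $\Phi^d$ of the class in [13] consists of the windows with the following properties:

- $\varphi$ is continuous, with values in $[0,1]$ and $\varphi(0)=1$.
- In each variable, $\varphi$ is even and nonincreasing on $[0,\infty)$.
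- $\hat\varphi$ is positive on $Q$.

Our main result is Theorem 5.4. It has three parts.

**Nonnegative windows.** The least number of grid points per node with $e_\sigma(\varphi)\le\varepsilon\le\frac14$ lies between
$$\big(c_\sigma(1+L/d)\big)^d\quad\text{and}\quad\big(C_\sigma(1+L/d)\big)^d.$$
Thus for fixed $d$ no nonnegative window improves on the order $L^d$. As $d$ grows, however, the usual width of order $L$ can be replaced by the effective width $1+L/d$, even within $\Phi^d$.

**Windows with small stop-band energy.** The prolate and Kaiser–Bessel windows are designed to have little energy beyond the first aliased frequency $b$. We measure this energy relative to $\min_Q|\hat\varphi|$. For $\sigma\le\frac32$ and $1\ll d\ll L$, the least volume of the support of any complex-valued window with this ratio at most $\varepsilon$, in the sense of Section 2, is
$$\Big((1+o(1))\,\frac{2\sigma}{\sigma-1}\,\frac Ld\Big)^d.$$
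It is attained in $\Phi^d$. For $\frac32<\sigma\le2$ our upper and lower constants differ by less than $5\%$.

**Windows with solid support.** For $\sigma\to\infty$ and $L\gg d\log\sigma$, the cross-polytope is the asymptotically best solid support (defined in Section 2) for $e_\sigma$. In fixed dimension it saves the factor $d!$ over the best box.

Several ingredients are classical. Testing a positive quadrature rule with squares is the standard lower bound for cubature [17]. The new step in Theorem 4.1 is an induction over scales that turns it into a bound for arbitrary supports. Lemma 3.3 is the harmonic measure argument behind the Logvinenko–Sereda theorem [8]. Lemma 3.4 is an inequality of Nazarov's type [12]. Jaming's multivariate version [10] already gives the order $L^d$ under the stop-band condition for fixed $d$, and our contribution there is the exact constant as $d\to\infty$. The contraction in Lemma 5.1 is modelled on small-norm Riemann–Hilbert problems [5]. The window of Subsection 5.3 is Smolyak's construction [15] applied to Newton interpolation; compare the Taylor-based method [1].

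Section 2 fixes the notation and Section 3 collects four estimates. Section 4 proves the lower bounds. Section 5 constructs the windows and states the main theorem.

## 2 Multivariate window functions for NFFT

For a window $\varphi$ put
$$Z(x,v):=\sum_{t\in x+\mathbb Z^d}\varphi(t)\,e^{-2\pi i v\cdot t},\qquad\text{so that}\qquad\int_{[0,1)^d}Z(x,v)\,dx=\hat\varphi(v).$$
On the grid of size $N_1=\sigma N$, the NFFT with the window $\varphi(N_1\,\cdot)$ replaces $e^{2\pi ik\cdot x}$, $k\in\{-N/2,\dots,N/2-1\}^d$, by
$$e^{2\pi ik\cdot x}\;\frac{Z(N_1x,\,k/N_1)}{\hat\varphi(k/N_1)}.$$
Hence its uniform error is at most the $\ell^1$-norm of the coefficients times
$$e_\sigma(\varphi):=\sup_{v\in Q}\ \sup_{x\in\mathbb R^d}\Big|\frac{Z(x,v)}{\hat\varphi(v)}-1\Big|.$$
For $d=1$ this is the error constant of [13], in the equivalent form given there. We also use the *stop-band constant*
$$\eta_\sigma(\varphi):=\frac{\|\hat\varphi\|_{L^2(\mathbb R^d\setminus[-b,b]^d)}}{\min_Q|\hat\varphi|}.$$

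Let $K(\varphi):=\{t:\varphi(t)\ne0\}$, and let $n(\varphi,x)$ be the number of points of $x+\mathbb Z^d$ in $K(\varphi)$. The *stencil size* is $n(\varphi):=\max_xn(\varphi,x)$. The volume $|K(\varphi)|$ is the mean of $n(\varphi,x)$, so $|K(\varphi)|\le n(\varphi)$.

A measurable set is *solid* if, together with $t$, it contains every $t'$ with $|t_i'|\le|t_i|$ for all $i$. For $\varphi\in\Phi^d$ the set $K(\varphi)$ is solid.

For a finite sum $q(t)=\sum_jc_je^{-2\pi iv_j\cdot t}$ with distinct frequencies $v_j$ we write $\|q\|_A:=\sum_j|c_j|$. The definition of $e_\sigma$ and linearity give the following.

**Lemma 2.1.** *If all frequencies of $q$ lie in $Q$, then for every $x$*
$$\Big|\sum_{t\in x+\mathbb Z^d}\varphi(t)q(t)-\int\varphi\,q\Big|\le e_\sigma(\varphi)\,\|q\|_A\,\max_Q|\hat\varphi|.$$

From now on $0<\varepsilon\le\frac14$.

## 3 Auxiliary estimates

**Lemma 3.1.** *Let $P(t)=\sum_{j\in\{0,\dots,k-1\}^d}c_je^{2\pi ij\cdot t}$ with $\|P\|_A=1$, and let $E\subset[0,1)^d$ have positive measure. Then*
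$$\frac1{|E|}\int_E|P|^2\ge\big(3^{-d}|E|\big)^{4k}.$$

*Proof.* First let $p$ be a nonzero algebraic polynomial of degree less than $k$, with leading coefficient $c$ and zeros $r_le^{2\pi i\theta_l}$, $r_l\ge0$. Each coefficient $\gamma$ of $p$ satisfies $|\gamma|\le|c|\prod_l(1+r_l)$. Also
$$|e^{2\pi it}-re^{2\pi i\theta}|\ge(1+r)\,|\sin\pi(t-\theta)|.$$
Hence $|p(e^{2\pi it})|\ge|\gamma|\prod_l|\sin\pi(t-\theta_l)|$. Since $\int_0^1|\sin\pi t|^{-1/2}dt\le2$, Hölder's inequality gives
$$\int_0^1|p(e^{2\pi it})|^{-1/(2k)}\,dt\le2\,|\gamma|^{-1/(2k)}.$$

We apply this in one variable after another, using a coefficient of $P$ with $|c_j|\ge k^{-d}$. This yields
$$\int_{[0,1)^d}|P|^{-1/(2k)}\le\big(2k^{1/(2k)}\big)^d\le3^d.$$
Jensen's inequality on $E$ for the convex function $u^{-4k}$ now proves the claim. ∎

**Lemma 3.2.** *Let $m\ge0$, $0<\vartheta<1$ and $r:=\lceil2m/(1-\vartheta)\rceil$. There are univariate exponential sums $q_0,\dots,q_r$ with frequencies in $[0,a]$, and cosets $\Lambda_0,\dots,\Lambda_r$ of $\mathbb Z$, such that*
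$$\sum_lq_l=1,\qquad q_l=0\ \text{ on }\ \Lambda_l\cap(-m,m),\qquad\sum_l\|q_l\|_A\le(2e\sigma/\vartheta)^r.$$
*The same holds with $[-a,0]$ in place of $[0,a]$.*

*Proof.* For $m=0$ take $q_0=1$. Otherwise put
$$z(t):=e^{\mp2\pi iat/r},\qquad J:=\Big\{-\tfrac{r-1}2,\ 1-\tfrac{r-1}2,\ \dots,\ \tfrac{r-1}2\Big\},\qquad x_l:=\vartheta\Big(l-\frac r2\Big),$$
and $\zeta_l:=z(x_l)$. The polynomial $\zeta\mapsto\prod_{j\in J}(\zeta z(j)-z(t))$ is monic of degree $r$. Its divided difference at $\zeta_0,\dots,\zeta_r$ is therefore $1$. This means $\sum_lq_l=1$ for
$$q_l(t):=\frac{\prod_{j\in J}\big(z(x_l+j)-z(t)\big)}{\prod_{l'\ne l}(\zeta_l-\zeta_{l'})}.$$
The function $q_l$ vanishes on $x_l+J$. All other points of $\Lambda_l:=x_l+J+\mathbb Z$ have modulus at least $\frac{r+1}2-\frac{\vartheta r}2>m$. Finally $|\zeta_l-\zeta_{l'}|\ge4a\vartheta|l-l'|/r$, and so
$$\sum_l\|q_l\|_A\le2^r\Big(\frac r{4a\vartheta}\Big)^r\,\frac{2^r}{r!}\le\Big(\frac e{a\vartheta}\Big)^r.\qquad∎$$

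Let $p_y(t):=\frac{y}{\pi(t^2+y^2)}$ be the Poisson kernel.

**Lemma 3.3.** *Let $F\in L^2(\mathbb R)$ take values in a separable Hilbert space, with $\hat F$ supported in $[-b,b]$. Suppose that $\|F(t)\|\le e^{w(t)}R(t)$ almost everywhere, where $w,R\ge0$. Then for $y>0$ and $-b\le c<b$,*
$$\|\hat F\|_{L^2([c,b])}\le\exp\big(2\pi(b-c)y+\|p_y*w\|_\infty\big)\,\|R\|_2.$$

*Proof.* The entire function $F_1(z):=\int\hat F(v)e^{2\pi i(v-b)z}dv$ is bounded for $\operatorname{Im}z\le0$, and $\|F_1\|=\|F\|$ on $\mathbb R$. Subharmonicity of $\log\|F_1\|$ and Jensen's inequality give
$$\|F_1(x-iy)\|\le e^{(p_y*w)(x)}\,(p_y*R)(x).$$
Take $L^2$-norms in $x$. By Plancherel's theorem, the norm of the left side is at least $e^{-2\pi(b-c)y}\|\hat F\|_{L^2([c,b])}$. ∎

For $j\ge1$ let $j'$ be the conjugate exponent. For $-b\le c<b$ put
$$h_j:=\|p_1\|_{j'}^{-j},\qquad\kappa_d:=\frac1{16\,d^d}\prod_{j=1}^{d-1}\frac{h_j}{2\pi(b-c)}.$$
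As $j\to\infty$,
$$h_j=\Big(\int p_1^{\,1+1/(j-1)}\Big)^{-(j-1)}\longrightarrow\exp\Big(-\int p_1\log p_1\Big)=4\pi.$$
Hence
$$\lim_{d\to\infty}d\,\kappa_d^{1/d}=\frac2{b-c}.\tag{3.1}$$

**Lemma 3.4.** *Let $G\in L^2(\mathbb R^d)$ with $\hat G$ supported in $[-b,b]^d$, and let $K\subset\mathbb R^d$ have finite measure. Then*
$$\|\hat G\|_{L^2([c,b]^d)}\le2\exp\big((|K|/\kappa_d)^{1/d}\big)\,\|G\|_{L^2(\mathbb R^d\setminus K)}.$$

*Proof.* We may assume $|K|>0$ and $G\ne0$, and we use induction on $d$.

Let $d=1$ and $\tau:=\|G\|_{L^2(\mathbb R\setminus K)}/\|G\|_2$. This is positive because $G$ is entire. Apply Lemma 3.3 on the full interval $[-b,b]$, with
$$w=\log(1/\tau)\,1_K,\qquad R=e^{-w}|G|,\qquad y=2|K|/\pi.$$
Then $p_y*w\le\frac12\log(1/\tau)$ and $\|R\|_2\le\sqrt2\,\tau\|G\|_2$. We obtain $1\le\sqrt{2\tau}\,e^{8b|K|}$, and thus $1/\tau\le2e^{16|K|}$.

Now let $d=j+1$, and let $K_t\subset\mathbb R^j$ be the section of $K$ at first coordinate $t$. Let $F(t)\in L^2([c,b]^j)$ be the restriction of the Fourier transform of $G(t,\cdot)$. By the induction hypothesis, Lemma 3.3 applies with
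$$w(t)=(|K_t|/\kappa_j)^{1/j},\qquad R(t)=2\,\|G(t,\cdot)\|_{L^2(\mathbb R^j\setminus K_t)}.$$
Hölder's inequality gives
$$\|p_y*w\|_\infty\le\|w\|_j\,\|p_y\|_{j'}=\Big(\frac{|K|}{\kappa_jh_jy}\Big)^{1/j}.$$
Put $X:=(|K|/\kappa_d)^{1/d}$ and choose $y$ with $2\pi(b-c)y=X/d$. By the definition of $\kappa_d$, the last bound equals $jX/d$. The exponent in Lemma 3.3 is therefore at most $X$. ∎

## 4 Lower bounds for the size of a window

### 4.1 Nonnegative window functions

**Theorem 4.1.** *Let $\sigma>1$, and let $\varphi\ge0$ be a window with $e_\sigma(\varphi)\le\varepsilon$. Then for every $x\in\mathbb R^d$,*
$$n(\varphi,x)\ge\Big(\frac{L}{20\,d\log(18\sigma)}\Big)^d\qquad\text{and}\qquad n(\varphi,x)\ge\frac15\Big(\operatorname{sinc}\frac\pi{4\sigma}\Big)^{-2d},$$
*where $\operatorname{sinc}u=\sin u/u$.*

*Proof.* Normalize $\hat\varphi(0)=1$, so that $|\hat\varphi|\le1$. Put
$$\rho:=\lceil2\sigma\rceil,\qquad B:=6\rho\le18\sigma,\qquad\tau_k:=B^{-10dk}.$$
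For a power of two $k$, let $T:=\rho k$ and $\varphi_k(t):=\sum_{\ell\in\mathbb Z^d}\varphi(t+T\ell)$. We prove the following by induction on $k$.

> If $\varepsilon\le\tau_k$, then every coset $x+\mathbb Z^d$ contains at least $k^d$ points of $[0,T)^d$ at which $\varphi_k\ge\tau_k$.

For $k=1$, the $\rho^d$ values in question add up to $Z(x,0)\ge\frac34$. One of them is therefore at least $\tau_1$.

Let $k\ge2$. We have
$$\varphi_{k/2}(t)=\sum_{\ell\in\{0,1\}^d}\varphi_k(t+T\ell/2),$$
and $T/2$ is an integer. By the induction hypothesis, every coset contains at least $(k/2)^d$ points of
$$E:=\{t\in[0,T)^d:\ \varphi_k(t)\ge2^{-d}\tau_{k/2}\}.$$
Integrating over the cosets gives $|E|\ge(k/2)^d$. In particular $|E|\ge1$ and $|E|/T^d\ge(2\rho)^{-d}$.

Suppose that the claim fails for one coset. Since there are then fewer than $k^d$ conditions, we can choose $P$ as in Lemma 3.1 such that $q(t):=|P(t/T)|^2$ vanishes at all points of this coset with $\varphi_k\ge\tau_k$. The function $q$ is $T$-periodic, its frequencies lie in $Q$, and $\|q\|_A\le1$. Lemma 2.1 gives
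$$\int\varphi\,q\le\varepsilon+T^d\tau_k\le2T^dB^{-10dk}.$$
On the other hand, $\varphi\ge0$ and Lemma 3.1 give
$$\int\varphi\,q\ge\int_E\varphi_k\,q\ge2^{-d}\tau_{k/2}\,B^{-4dk}=2^{-d}B^{-9dk}.$$
Together these imply $B^k\le4\rho k$, which is false. The claim follows.

Put $X:=L/(10d\log(18\sigma))$. If $X\ge1$, the claim with a power of two $k\in(X/2,X]$ gives the first inequality. If $X<1$, it follows from $n(\varphi,x)\ge1$.

For the second inequality let $x':=x+(\frac12,\dots,\frac12)$. For $v\in Q$ we have $|Z(x',v)/Z(x,v)-1|\le\frac23$, and hence
$$\tfrac13\,|Z(x,v)|^2\le\operatorname{Re}\big(Z(x',v)\,\overline{Z(x,v)}\big).$$
Integrate this against the density $\prod_ia^{-1}(1-|v_i|/a)$ on $Q$. The Fourier transform of this density is $\prod_i\operatorname{sinc}^2(\pi at_i)$. It is nonnegative, and it is at most $\theta:=(\operatorname{sinc}\frac\pi{4\sigma})^{2d}$ when all $|t_i|\ge\frac12$. Therefore
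$$\frac{Z(x,0)^2}{3\,n(\varphi,x)}\le\frac13\sum_{t\in x+\mathbb Z^d}\varphi(t)^2\le\theta\,Z(x,0)\,Z(x',0)\le\frac53\,\theta\,Z(x,0)^2.\qquad∎$$

**Remark 4.2.** Let $\varphi(t)=\prod_i\psi_i(t_i)$ with $\psi_i\ge0$. Averaging $Z$ over all spatial variables but one shows $e_\sigma(\psi_i)\le e_\sigma(\varphi)$. Theorem 4.1 with $d=1$ then gives
$$n(\varphi)\ge\Big(\frac L{20\log(18\sigma)}\Big)^d$$
whenever $e_\sigma(\varphi)\le\varepsilon$. There is no factor $d$ in the denominator.

### 4.2 Window functions with solid support

**Theorem 4.3.** *Let $\sigma>1$ and $0<\vartheta<1$. Let $\varphi$ be a complex-valued window with $e_\sigma(\varphi)\le\varepsilon$ that vanishes outside a solid set $K$. Then $K$ contains the cross-polytope $\{t:2\|t\|_1<W\}$, where*
$$W:=(1-\vartheta)\Big(\frac L{\log(2e\sigma/\vartheta)}-d\Big)_+.$$
*In particular $|K|\ge W^d/d!$, and $|K|\ge W^d$ if $K$ is a box.*

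*Proof.* Let $t^*\notin K$ and $m_i:=|t_i^*|$. Since $K$ is solid, $\varphi(t)\ne0$ implies $|t_i|<m_i$ for some $i$.

Let $|\hat\varphi|$ attain its maximum over $Q$ at $v^*$. Apply Lemma 3.2 to each $m_i$, with frequencies of sign opposite to that of $v_i^*$. This gives integers $r_i$, functions $q^{(i)}_l$ and cosets $\Lambda^{(i)}_l$. For a multi-index $l$ put
$$q_l(t):=e^{-2\pi iv^*\cdot t}\prod_iq^{(i)}_{l_i}(t_i).$$
Its frequencies lie in $Q$, and $\varphi q_l$ vanishes on the coset $\prod_i\Lambda^{(i)}_{l_i}$. By Lemma 2.1,
$$\Big|\int\varphi\,q_l\Big|\le\varepsilon\,\|q_l\|_A\,|\hat\varphi(v^*)|.$$
These integrals add up to $\hat\varphi(v^*)$. Hence $1\le\varepsilon\,(2e\sigma/\vartheta)^{r_1+\dots+r_d}$. Since $\sum_ir_i\le d+2\|t^*\|_1/(1-\vartheta)$, we obtain $2\|t^*\|_1\ge W$. ∎

### 4.3 Window functions with small stop-band constant

**Theorem 4.4.** *Let $\sigma>1$ and $0\le c<a$. Every complex-valued window with $\eta_\sigma(\varphi)\le\varepsilon$ satisfies*
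$$|K(\varphi)|^{1/d}\ge\kappa_d^{1/d}\Big(L-\log2-\frac d2\log\frac1{a-c}\Big).$$
*Consequently, for fixed $\sigma$, as $d\to\infty$ and $L/d\to\infty$,*
$$|K(\varphi)|^{1/d}\ge(1-o(1))\,\frac{2\sigma}{\sigma-1}\,\frac Ld.$$

*Proof.* Normalize $\min_Q|\hat\varphi|=1$, and define $G$ by $\hat G=\hat\varphi\,1_{[-b,b]^d}$. Outside $K(\varphi)$ we have $G=G-\varphi$, so the $L^2$-norm of $G$ there is at most $\varepsilon$. Also $\|\hat G\|_{L^2([c,b]^d)}\ge(a-c)^{d/2}$. Lemma 3.4 gives the first claim. For the second, use (3.1) with $c$ close to $a$, and note that $b-a=1-1/\sigma$. ∎

## 5 Special window functions

### 5.1 A band-limited profile of Cauchy type

For large $j$, the Hölder step in Lemma 3.4 is nearly an equality when the size of $F$ is a high power of the Poisson kernel. We therefore construct a band-limited function of this shape.

**Lemma 5.1.** *Let $\sigma>1$, $s>\frac{4\sigma-4}{2\sigma-1}$ and $\mu:=\frac s{2\pi(b-a)}$. For every sufficiently large integer $k$ there is a continuous, even, positive function $g_k$, nonincreasing on $[0,\infty)$, such that $\hat g_k$ vanishes outside $(-b,b)$ and*
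$$g_k(t)\le2k^2\Big(1+\frac{t^2}{\mu^2k^2}\Big)^{-k}\quad(t\in\mathbb R),\qquad\hat g_k(v)\ge\frac{\big(\frac s2\,e^{1-s/2}\big)^{2k}}{e\sqrt{2k}}\quad(|v|\le a).$$

*Proof.* Put $\beta:=2\pi b$ and $y:=\mu k$. The assumption on $s$ says that $\beta\mu=2+2\chi$ with $\chi>0$. Let $\chi':=2\chi-2\log(1+\chi)>0$. Fix $\theta\in(0,\frac12)$ so small that
$$\log\frac{1+\tau}{1-\tau}\le(2+\chi)\tau\quad(0\le\tau\le\theta),\qquad\frac{\theta^2}4<\min\{\chi\theta,\chi'\}.\tag{5.1}$$
Below, $k$ is large, the constants $C$ do not depend on $k$, and $\delta:=e^{-\chi\theta k}$.

*Step 1: construction.* Let
$$A(z):=\Big(1+\frac{z^2}{y^2}\Big)^{-k},\qquad B(z):=e^{i\beta z}\Big(\frac{1-iz/y}{1+iz/y}\Big)^k.$$
Then $B(-z)=1/B(z)$ and $A(z)B(z)=e^{i\beta z}(1+iz/y)^{-2k}$. By (5.1),
$$|B(z)|\le e^{-\chi\tau k}\qquad\text{for }\operatorname{Im}z=\tau y,\quad0\le\tau\le\theta.\tag{5.2}$$
Let $\Gamma$ be the boundary of $\{\operatorname{Im}z>\theta y,\ |z|<y/\theta\}$. On $\Gamma$ we have $|z+iy|/|z-iy|\le\frac{1+\theta}{1-\theta}$, and therefore $|B|\le\delta$.

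Suppose that $f$ is holomorphic on and inside $\Gamma$, apart from a pole at $iy$. Its principal part there is
$$\Pi f(z)=\frac1{2\pi i}\oint_\Gamma\frac{f(\zeta)}{z-\zeta}\,d\zeta$$
for $z$ outside $\Gamma$. Hence
$$|\Pi f(z)|\le\frac{Cy}{y+|z|}\max_\Gamma|f|\qquad\text{for }\operatorname{Im}z\le\theta y/2.\tag{5.3}$$

Consider the polynomials $q$ in $1/(z-iy)$ of degree at most $2k$ without constant term, with the norm $\max_{\zeta\in\Gamma}|q(-\zeta)|$. In this space we solve
$$q=-\Pi\big(k^2B+B^2S\big),\qquad S(z):=\frac1{2iz}+q(-z).\tag{5.4}$$
By (5.3), the linear part of the right side has norm at most $C\delta^2<\frac12$. So there is a solution, of norm at most $Ck^2\delta$. Using (5.3) once more,
$$|q(z)|\le\frac{Ck^3\delta}{1+|z|}\qquad\text{for }\operatorname{Im}z\le\theta y/2.\tag{5.5}$$

Define the even functions
$$w(z):=B(z)S(z)+B(-z)S(-z),\qquad g:=A\,(k^2+w).$$
The singularity at $0$ is removable. We can write
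$$g(z)=\frac{A(z)}{B(z)}\big[k^2B(z)+B(z)^2S(z)+S(-z)\big].$$
Here $A/B$ is holomorphic at $iy$, and so is the bracket, by (5.4). By evenness $g$ is entire. It has exponential type at most $\beta$ and lies in $L^1(\mathbb R)\cap L^2(\mathbb R)$. By the Paley–Wiener theorem, $\hat g$ vanishes outside $(-b,b)$.

We set $g_k:=\operatorname{Re}g$ on $\mathbb R$. Since $g$ is even, $\hat g_k=\operatorname{Re}\hat g$.

*Step 2: size and monotonicity.* In the strip $|\operatorname{Im}z|\le1$ we have $|B|\le C$. By (5.5), and the maximum principle in the unit disc, $|w(z)|\le C/(1+|z|)$ in this strip. Thus
$$\tfrac12k^2A\le g_k\le2k^2A\qquad\text{on }\mathbb R.$$
Cauchy's estimates and $w'(0)=0$ give $|w'(t)|\le Ct/(1+t^2)$ for $t\ge0$. Consequently
$$\frac{g_k'(t)}{A(t)}\le-\frac{k^3t}{t^2+y^2}+\frac{Ct}{1+t^2}\le\Big(C-\frac k{\mu^2}\Big)\frac t{1+t^2}\le0\qquad(t\ge0).$$

*Step 3: the Fourier transform on the band.* Let $H$ be the distribution function of the gamma density $y^{2k}u^{2k-1}e^{-yu}/(2k-1)!$. Then
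$$(1+iz/y)^{-2k}=\int_0^\infty e^{-iuz}H'(u)\,du\qquad(\operatorname{Im}z\le0).$$
With $\xi:=\mu u/2$, Stirling's inequality gives
$$H(u)=e^{-uy}\sum_{j\ge2k}\frac{(uy)^j}{j!}\ge\frac{(\xi e^{1-\xi})^{2k}}{e\sqrt{2k}}.\tag{5.6}$$
Chernoff's inequality gives $1-H(\beta)\le e^{-\chi'k}$.

Let $0\le v\le a$ and $u:=2\pi(b-v)$, so that $\xi\ge s/2$. We show that $\operatorname{Re}\hat g(v)\ge H(u)$. Since $H$ is increasing, (5.6) at $\xi=s/2$ then finishes the proof. Put $\xi_0:=1/(1+\theta/2)$.

*Case $\xi\le\xi_0$.* In the half-plane $\operatorname{Im}z\le-\theta y/2$ write
$$g=AB\Big(\frac1{2iz}+E\Big),\qquad E(z)=q(-z)+k^2B(-z)+B(-z)^2S(-z).$$
The function $E$ is holomorphic there, because $g$ is entire and $AB$ is holomorphic without zeros. It is also bounded. By (5.2) and (5.5), $|E|\le Ck^3\sqrt\delta$ on the boundary line, and hence in the whole half-plane.

Move the Fourier integral to the line $\operatorname{Im}z=-y(1/\xi-1)$, which lies in this half-plane. For $\operatorname{Im}z<0$ we have
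$$\frac{(1+iz/y)^{-2k}}{iz}=\int_0^\infty H(u')\,e^{-iu'z}\,du'.$$
By Laplace inversion, the term $AB/(2iz)$ therefore contributes $\pi H(u)$. On our line,
$$|A(z)B(z)e^{-2\pi ivz}|=(\xi e^{1-\xi})^{2k}\big(1+\xi^2(\operatorname{Re}z)^2/y^2\big)^{-k}.$$
So the term $ABE$ contributes at most $Ck^4\sqrt\delta\,(\xi e^{1-\xi})^{2k}$ in modulus. By (5.6) this is $o(H(u))$, uniformly in $v$.

*Case $\xi>\xi_0$.* On the real line, (5.5) gives
$$g(t)=k^2A(t)+\int_0^\infty\frac{\sin((\beta-u')t)}t\,H'(u')\,du'+O\big(k^3\delta A(t)\big).$$
The first term has a nonnegative Fourier transform, being a power of a Poisson kernel. The transform of the second term at $v$ is
$$\pi H(u)-\pi\big(1-H(2\beta-u)\big)\ge\pi H(u)-\pi e^{-\chi'k}.$$
The third term contributes $O(k^4\delta)$. By monotonicity of $H$ and (5.6) at $\xi_0$,
$$H(u)\ge\frac{e^{-\theta^2k/4}}{e\sqrt{2k}}.$$
By (5.1), both error terms are $o(H(u))$. ∎

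### 5.2 Thresholded product window function

Put
$$s_\sigma:=\max\Big\{1,\ \frac{4\sigma-4}{2\sigma-1}\Big\},\qquad\lambda_\sigma:=\frac{e^{s_\sigma-1}}{s_\sigma}.$$
Then $\lambda_\sigma=1$ for $\sigma\le\frac32$, and $\lambda_\sigma\le\frac34e^{1/3}<1.047$ for $\sigma\le2$.

**Theorem 5.2.** *Let $\sigma>1$ and $\lambda>\lambda_\sigma$. There is a constant $C=C(\sigma,\lambda)$ such that, for all $d$ and $\varepsilon$, some $\varphi\in\Phi^d$ satisfies $e_\sigma(\varphi)\le\varepsilon$, $\eta_\sigma(\varphi)\le\varepsilon$ and*
$$n(\varphi)^{1/d}\le C+\lambda\,\frac{2\sigma}{\sigma-1}\,\frac Ld.$$

*Proof.* Choose $s>s_\sigma$ with $e^{s-1}/s<\lambda$. Take $g_k$ from Lemma 5.1, and let $h$ be the lower bound for $\hat g_k$ stated there. An even function $f\ge0$ that is nonincreasing on $[0,\infty)$ has sum at most $f(0)+\int f$ over every coset of $\mathbb Z$. Hence
$$\sum_{t\in x+\mathbb Z}g_k(t)^{1/k}\le I:=(2k^2)^{1/k}(1+\pi\mu k).$$

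Define $\tau>0$ by $\tau^{1-1/k}I^d=\varepsilon h^d/3$, and put
$$G(t):=\prod_{i=1}^dg_k(t_i),\qquad\varphi:=(G-\tau)_+,\qquad R:=G-\varphi=\min\{G,\tau\}.$$
Since $R\le\tau^{1-1/k}G^{1/k}$, the sum of $R$ over every coset of $\mathbb Z^d$ is at most $\varepsilon h^d/3$. The same bound follows for $\|R\|_1$ and $\|R\|_\infty$, and thus for $\|R\|_2$.

For $v\in Q$ and $\ell\in\mathbb Z^d\setminus\{0\}$ we have $\hat G(v+\ell)=0$. Poisson's summation formula therefore gives
$$\sum_{t\in x+\mathbb Z^d}G(t)\,e^{-2\pi iv\cdot t}=\hat G(v)\ge h^d.$$
So both $Z(x,v)$ and $\hat\varphi(v)$ lie within $\varepsilon h^d/3$ of $\hat G(v)$. It follows that $\hat\varphi\ge\frac23h^d$ on $Q$ and $e_\sigma(\varphi)\le\varepsilon$. Outside $[-b,b]^d$ we have $\hat\varphi=-\hat R$, so $\eta_\sigma(\varphi)\le\varepsilon$. After division by $\varphi(0)$, the window belongs to $\Phi^d$.

Every point of $K(\varphi)$ satisfies $(G/\tau)^{1/k}>1$. Hence
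$$n(\varphi)\le\tau^{-1/k}I^d=(3/\varepsilon)^{1/(k-1)}\,(I^k/h)^{d/(k-1)}.$$
As $k\to\infty$,
$$(I^k/h)^{1/(k-1)}=(1+o(1))\,\pi\mu k\,\frac{4e^{s-2}}{s^2}=(1+o(1))\,\frac{2\sigma}{\sigma-1}\,\frac{e^{s-2}}s\,k.$$
Take $k:=\max\{k_0,\ 1+\lceil\log(3/\varepsilon)/d\rceil\}$ with $k_0=k_0(\sigma,\lambda)$ large enough. Then $(3/\varepsilon)^{1/(d(k-1))}\le e$, and the estimate follows. ∎

### 5.3 Newton-type window function

**Theorem 5.3.** *Let $\sigma>\pi$ and $r:=\lfloor\log(3\cdot2^d/\varepsilon)/\log(\sigma/\pi)\rfloor$. There is a real-valued window with $e_\sigma(\varphi)\le\varepsilon$ that vanishes outside the cross-polytope $\{t:2\|t\|_1\le r+d\}$.*

*Proof.* List a coset of $\mathbb Z$ as $t_0,t_1,\dots$ by increasing modulus, with the negative point first in a tie. Then $|t_j|\le(j+1)/2$. The terms of Newton's interpolation series for $f(0)$ are
$$D_jf:=f[t_0,\dots,t_j]\prod_{l<j}(-t_l).$$
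Let $f(t)=e^{-2\pi ivt}$ with $|v|\le a$. Its divided differences of order $j$ at real points are bounded by $(2\pi a)^j/j!$. Hence $D_jf$, and also the remainder after $j$ terms, is at most $(\pi/(2\sigma))^j$ in modulus. In particular $\sum_jD_jf=1$.

On each coset of $\mathbb Z^d$, define $\varphi(t)$ as the coefficient of the point evaluation at $t$ in the functional
$$\sum_{\|j\|_1\le r}D_{j_1}\otimes\dots\otimes D_{j_d}.$$
This function is bounded and Borel measurable, and it has the stated support. For $v\in Q$,
$$|Z(x,v)-1|\le\sum_{\|j\|_1>r}\Big(\frac\pi{2\sigma}\Big)^{\|j\|_1}\le2^d\Big(\frac\pi\sigma\Big)^{r+1}\le\frac\varepsilon3.$$
Integration over $x$ gives $|\hat\varphi(v)-1|\le\varepsilon/3$. Therefore $e_\sigma(\varphi)\le\varepsilon$. ∎

### 5.4 Comparison of upper and lower bounds

**Theorem 5.4.** *Let $d\ge1$, $0<\varepsilon\le\frac14$ and $L=\log(1/\varepsilon)$.*

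*(i) Let $\sigma>1$. Let $n^*$ be the least stencil size of a window with $e_\sigma(\varphi)\le\varepsilon$, taken either over all nonnegative windows or over $\Phi^d$. In both cases*
$$c_\sigma\Big(1+\frac Ld\Big)\le(n^*)^{1/d}\le C_\sigma\Big(1+\frac Ld\Big),$$
*with positive constants depending only on $\sigma$. Moreover $n^*\ge\frac15(\operatorname{sinc}\frac\pi{4\sigma})^{-2d}$.*

*(ii) Let $\sigma>1$ be fixed. Let $V^*$ be the infimum of $|K(\varphi)|$ over all complex-valued windows with $\eta_\sigma(\varphi)\le\varepsilon$. As $d\to\infty$ and $L/d\to\infty$,*
$$1-o(1)\le\frac{\sigma-1}{2\sigma}\,\frac dL\,(V^*)^{1/d}\le\lambda_\sigma+o(1).$$
*For $\sigma\le\frac32$ the two bounds agree. The upper bound is attained by the stencil size of windows in $\Phi^d$ that also satisfy $e_\sigma(\varphi)\le\varepsilon$.*

*(iii) Let $V^{\rm sol}$ be the infimum of the volumes of solid sets outside which some complex-valued window with $e_\sigma(\varphi)\le\varepsilon$ vanishes. Define $V^{\rm box}$ in the same way with centered boxes. As $\sigma\to\infty$ and $L/(d\log\sigma)\to\infty$, uniformly in $d$,*
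$$(d!\,V^{\rm sol})^{1/d}=(1+o(1))\,\frac L{\log\sigma},\qquad(V^{\rm box})^{1/d}=(1+o(1))\,\frac L{\log\sigma}.$$

*Proof.* Part (i) follows from Theorems 4.1 and 5.2, together with $n^*\ge1$. Part (ii) follows from Theorems 4.4 and 5.2. For (iii), use Theorem 4.3 with $\vartheta=1/\log\sigma$, and Theorem 5.3. The cross-polytope in Theorem 5.3 has volume $(r+d)^d/d!$ and lies in a cube of side $r+d$. ∎

**Remark 5.5.** For fixed $d$ and $\varepsilon\to0$, the bounds of [13] lead to tensor product windows of width $2m\sim L/(\pi\sqrt{1-1/\sigma})$. The effective width in Theorem 5.2 is smaller once
$$d>\frac{2\pi\lambda_\sigma}{\sqrt{1-1/\sigma}},$$
which for $\sigma=2$ means $d\ge10$. In dimensions two and three we claim a gain only for large $\sigma$, where Theorem 5.4 (iii) gives the asymptotic factors $2$ and $6$.

## Conclusion

For nonnegative windows we have determined the $d$th root of the least stencil size up to factors that depend only on $\sigma$, for all dimensions and all $\varepsilon\le\frac14$. The optimal order is reached by subtracting a constant from a product of band-limited profiles and taking the positive part. For $\sigma\le\frac32$ and $1\ll d\ll L$, the same windows attain the exact leading constant under the stop-band criterion.

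The results count terms in the window step only. They do not include the FFT or the cost of tabulating the window.

Two questions remain open. For the error constant $e_\sigma$ at fixed $\sigma$, we have the order but not the leading constant, since the lower bound in Theorem 5.4 (ii) concerns $\eta_\sigma$. Also, our lower bounds in terms of $e_\sigma$ do not cover windows that both change sign and have a support that is not solid.
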